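# A Short Proof of the Price of Fairness Bounds for Envy-free Policy Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the price of fairness (PoF) in policy teaching. A teacher modifies the rewards of $n$ agents so that all of them adopt a target policy, and the PoF measures how much more this costs when no agent may envy another's modification. Gan, Majumdar, Radanovic, and Singla (NeurIPS 2022) proved that, with $m$ state-action pairs and effective horizon $\lambda$, the PoF is $\Theta(\lambda\sqrt m)$ for weak envy-freeness and $\Theta(\lambda n\sqrt m)$ for envy-freeness and strong envy-freeness. We give a simpler proof. All the lower bounds follow from one inequality, obtained by adding three constraints, with no symmetrization and no case analysis. We also give short proofs of the tight bounds for teachers who cannot use penalties.

## 1 Introduction

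A teacher can make an agent in a Markov decision process (MDP) follow a chosen policy by attaching bonuses and penalties to its actions. Agents with different preferences need different incentives, so the cheapest way to teach a group may leave one agent preferring another's incentives. Gan et al. [1] formalized this concern through three notions of envy-freeness. Their main theorem [1, Theorem 6.1] determines, up to constants, the worst-case factor by which each notion increases the teacher's cost.

Most of the work in their proof goes into the lower bounds [1, Lemmas B.1 and B.3]. Weak envy-freeness and envy-freeness are treated separately. Each argument reduces to symmetric solutions, derives an equality between two agents' payments, and splits into two cases according to the size of one bonus. We show that these steps can all be avoided.

### 1.1 Approach and Results

The hard instance has a *hub* state, where a small bonus is collected many times, and the target policy enters the hub with probability $1/2$. We compare this policy with two deviations at once: always entering the hub, and never entering it. On average, the deviations collect the hub bonus exactly as often as the target policy does. The bonus therefore cancels when the constraints are added, and we never have to ask how large it is.

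- *Lower Bounds.* The cancellation gives one linear inequality that holds for every fair solution, symmetric or not (Lemma 3.2). All three lower bounds follow from it by Cauchy–Schwarz.
- *Upper Bounds.* We use the penalty construction of [1] and shorten its verification to one estimate.
- *Non-negative Adjustments.* We also recover the companion result [1, Theorem 6.2]. Its lower bound for weak envy-freeness, which has its own instance and case analysis in [1], is immediate from the same inequality.

Section 3 contains the whole proof of the main theorem. The only outside fact it uses is the Bellman optimality criterion.

### 1.2 Related Work

**Policy Teaching** Policy teaching was studied by Zhang and Parkes [2]. The model and both PoF theorems considered here are due to Gan et al. [1], whose proofs are the only earlier ones we know. Our two hard instances are pared-down versions of those in their Figures 3 and 5, and our upper bounds use their penalty and bonus constructions. Our contribution is the analysis. Estimates like (5) below, which relate the cost of teaching to gaps between Q-values, also appear in work on reward poisoning [3, 4].

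**Contract Design** The cancellation is an instance of a familiar idea in contract theory: an action cannot be implemented if a cheaper mixture of other actions produces the same distribution of outcomes [5; see also 6, Proposition 1]. Alon et al. [7] give a version for agents with private types. In our instance, the mixture matches the target policy from the second step onwards, so the teacher has to pay at the first step. Envy-free contracts and their PoF have also been studied in a different model, where tasks are allocated among the agents [8, 9].

## 2 Preliminaries

We use the model of [1]. Agents $1,\dots,n$ act independently in copies of an MDP with finite state space $S$, finite action space $A$, transition function $P$, and initial distribution $\mathbf z$. Agent $i$ has a reward function $R_i:S\times A\to\mathbb R$ and a discount factor $\gamma_i\in[0,1)$. As in the constructions of [1], states may be *terminal*: the process stops there, and their value is zero. (Appendix B shows that the main theorem also holds without terminal states.)

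### 2.1 Single-agent Policy Teaching

The teacher has a deterministic target policy $\pi^\star$ and offers an *adjustment* $\delta:S\times A\to\mathbb R$. The payoff of agent $i$ for a policy $\pi$ is then
$$\rho_i^\pi(\delta)=\mathbb E\Big[\sum_{t\ge0}\gamma_i^t\,(R_i+\delta)(s_t,a_t)\;\Big|\;s_0\sim\mathbf z,\ \pi\Big].$$
Let $Q_i(s,a\mid\delta)$ be the same expected sum when the agent starts in $s$, plays $a$, and follows $\pi^\star$ afterwards. Let $V_i(s\mid\delta)=Q_i(s,\pi^\star(s)\mid\delta)$.

**Incentive Constraints** Fix any robustness guarantee $\epsilon>0$. For a non-terminal state $s$ and an action $a\neq\pi^\star(s)$, we call $V_i(s\mid\delta)-Q_i(s,a\mid\delta)$ a *gap* of agent $i$. The adjustment $\delta$ *teaches* agent $i$ if all these gaps are at least $\epsilon$. In that case $V_i$ solves the Bellman optimality equation, so $\pi^\star$ is optimal [10, Chapter 6]:
$$\rho_i^{\pi^\star}(\delta)\ge\rho_i^{\pi}(\delta)\quad\text{for every policy }\pi. \tag{1}$$

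### 2.2 Teaching Multiple Agents and EFness

A *scheme* $(\delta_1,\dots,\delta_n)$ is *feasible* if $\delta_i$ teaches agent $i$ for every $i$. Its *cost* is $\sum_i\|\delta_i\|$, where $\|\cdot\|$ is the Euclidean norm on $\mathbb R^{S\times A}$.

**Definition 2.1 (Fairness notions [1]).** A scheme is

- *weakly envy-free* (WEF) if $\rho_i^{\pi^\star}(\delta_i)\ge\rho_i^{\pi^\star}(\delta_j)$ for all $i,j$;
- *envy-free* (EF) if $\rho_i^{\pi^\star}(\delta_i)\ge\rho_i^{\pi}(\delta_j)$ for all $i,j$ and all policies $\pi$;
- *strongly envy-free* (SEF) if $\delta_1=\dots=\delta_n$.

Every EF scheme is WEF. By (1), every feasible SEF scheme is EF.

## 3 Price of Fairness

Consider the instances with $n$ agents, $|S|\cdot|A|\le m$, and $1/(1-\gamma_i)\le\lambda$ for all $i$. Let $\mathrm{PoEF}(n,m,\lambda)$ be the supremum, over these instances, of
$$\frac{\text{minimum cost of a feasible EF scheme}}{\text{minimum cost of a feasible scheme}}.$$
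We exclude instances in which the zero scheme is feasible, since both costs then vanish. Defining PoWEF and PoSEF likewise, we have
$$\mathrm{PoWEF}\le\mathrm{PoEF}\le\mathrm{PoSEF}. \tag{2}$$
Throughout, $n\ge2$, $m\ge10$, and $\lambda\ge2$, and all implied constants are absolute.¹

**Theorem 3.1 ([1, Theorem 6.1]).** *The prices of fairness satisfy*
$$\mathrm{PoWEF}=\Theta(\lambda\sqrt m),\qquad \mathrm{PoEF}=\Theta(\lambda n\sqrt m),\qquad \mathrm{PoSEF}=\Theta(\lambda n\sqrt m).$$

We prove the lower bounds first and the upper bounds second.

> ¹ The explicit bounds in our proofs hold for every $\lambda>1$. In [1] the size is written as $|S|\cdot|A|=m$. Adding unreachable terminal states makes our instances meet this equality for every even $m\ge10$. To use a larger fixed $|A|$, add non-target actions that terminate with reward $-\epsilon$.

### 3.1 Lower Bounds

**The Instance** Let $L$ be the largest even integer with $2(L+3)\le m$, so that $L\ge m/7$. All agents have discount factor $\gamma=1-1/\lambda$, so that $\gamma+\gamma^2+\dots=\lambda-1$.

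- There are $L$ *start states*, a *hub* $h$, and a terminal state. The initial state is uniform over the start states.
- There are two actions. From every non-terminal state, $\mathsf{go}$ leads to $h$ and $\mathsf{stop}$ leads to the terminal state.
- The target policy plays $\mathsf{go}$ at $h$ and at half of the start states. It plays $\mathsf{stop}$ at the other half.
- Target actions have reward $0$ and the other actions have reward $-\epsilon$, with one exception: $R_1(h,\mathsf{go})=-r$, where $r=4\epsilon/(\lambda-1)$.

Refunding $r$ to agent 1 at $(h,\mathsf{go})$ makes every V-value zero and every gap equal to $\epsilon$. Hence, teaching without fairness costs at most $r$.

We also write $\mathsf{go}$ and $\mathsf{stop}$ for the two constant policies. Given a scheme and a deterministic policy $\pi$, let $f_k(\pi)$ be the average of $\delta_k(s,\pi(s))$ over the start states $s$.

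**Lemma 3.2.** *Every feasible WEF scheme satisfies*
$$2f_j(\pi^\star)-f_j(\mathsf{go})-f_k(\mathsf{stop})\ \ge\ \epsilon \tag{3}$$
*for all $j\ge2$ and $k=1$. If the scheme is EF, then (3) also holds for $k=j$.*

*Proof.* Let $v_i=(\lambda-1)\,\delta_i(h,\mathsf{go})$. The expected discounted payment that $\delta_i$ makes along $\pi^\star$ is $p_i=f_i(\pi^\star)+v_i/2$. Along $\pi^\star$, the original rewards contribute $0$ for agent $j$ and $-(\lambda-1)r/2=-2\epsilon$ for agent 1. Therefore,
$$
\begin{aligned}
p_j&\ \ge\ p_1 &&\text{because }\ \rho_j^{\pi^\star}(\delta_j)\ge\rho_j^{\pi^\star}(\delta_1),\\
p_j&\ \ge\ f_j(\mathsf{go})+v_j-\epsilon/2\quad &&\text{because }\ \rho_j^{\pi^\star}(\delta_j)\ge\rho_j^{\mathsf{go}}(\delta_j),\\
p_1-2\epsilon&\ \ge\ f_k(\mathsf{stop})-\epsilon/2 &&\text{because }\ \rho_1^{\pi^\star}(\delta_1)\ge\rho_1^{\mathsf{stop}}(\delta_k).
\end{aligned}
$$
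The first line holds by WEF and the second by (1). The third holds by (1) when $k=1$, and by EF when $k=j$. Adding the three lines and substituting $2p_j=2f_j(\pi^\star)+v_j$ gives (3). □

**Lemma 3.3.** $\mathrm{PoWEF}=\Omega(\lambda\sqrt m)$ *and* $\mathrm{PoEF}=\Omega(\lambda n\sqrt m)$.

*Proof.* Each $f_i(\pi)$ is an average of $L$ distinct entries of $\delta_i$, so $|f_i(\pi)|\le\|\delta_i\|/\sqrt L$ by Cauchy–Schwarz. Thus (3) implies
$$3\|\delta_j\|+\|\delta_k\|\ \ge\ \epsilon\sqrt L. \tag{4}$$
Taking $j=2$ and $k=1$, every feasible WEF scheme costs at least $\epsilon\sqrt L/3$. Taking $k=j$ and summing over $j\ge2$, every feasible EF scheme costs at least $(n-1)\epsilon\sqrt L/4$. In particular, the zero scheme is not feasible. Dividing by $r$ gives
$$\mathrm{PoWEF}\ge\frac{(\lambda-1)\sqrt L}{12},\qquad \mathrm{PoEF}\ge\frac{(\lambda-1)(n-1)\sqrt L}{16}.\qquad\square$$

### 3.2 Upper Bounds

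**Lemma 3.4.** $\mathrm{PoWEF}\le2\lambda\sqrt m$ *and* $\mathrm{PoSEF}\le2\lambda n\sqrt m$.

*Proof.* Take any instance and any feasible scheme $(\widehat\delta_i)_i$, and let $C$ be its cost. The adjustment $\widehat\delta_i$ changes each reward by at most $\|\widehat\delta_i\|$, and hence each Q-value by at most $\lambda\|\widehat\delta_i\|$. So, with no adjustment,
$$\text{every gap of agent } i \text{ is at least }\ \epsilon-2\lambda\|\widehat\delta_i\|. \tag{5}$$
A penalty of $t$ on all non-target actions leaves $V_i$ unchanged, raises every gap by $t$, and has norm at most $t\sqrt m$. It therefore teaches agent $i$ whenever $t\ge2\lambda\|\widehat\delta_i\|$.

Giving each agent $i$ the penalty $2\lambda\|\widehat\delta_i\|$ costs at most $2\lambda\sqrt m\,C$. This scheme is WEF because all its adjustments vanish along $\pi^\star$. Giving every agent the penalty $2\lambda C$ is SEF and costs at most $2\lambda n\sqrt m\,C$. □

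Theorem 3.1 now follows from Lemmas 3.3 and 3.4 together with (2).

### 3.3 PoF with Non-negative Adjustments

Suppose now that the agents share one discount factor and that all adjustments must be non-negative, both with and without the fairness constraint. We mark the resulting prices with a superscript $+$.

**Theorem 3.5 ([1, Theorem 6.2]).** *In this setting,*
$$\mathrm{PoWEF}^+=\Theta(\lambda n\sqrt m),\qquad \mathrm{PoEF}^+=\Theta(\lambda^2 n\sqrt m),\qquad \mathrm{PoSEF}^+=\Theta(\lambda^2 n\sqrt m).$$

Inequality (3) explains the new factor $n$ in the first bound. When penalties are allowed, a WEF scheme can satisfy (3) for all $j$ at once by making $f_1(\mathsf{stop})$ negative. Without penalties, each agent $j\ge2$ must be paid separately. The full proof is in Appendix A.

## 4 Conclusion

We reproved the tight PoF bounds for envy-free policy teaching. The lower bounds in the main theorem come from adding three constraints. WEF and EF differ only in which adjustment appears in the third constraint, and this accounts for the factor $n$ between their prices. Since (3) does not involve the cost function, it may also be useful for other cost measures.

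**Limitations** The asymptotic bounds are those of [1], and we have not optimized the constants. They are worst-case bounds and say nothing about the PoF of typical instances.

## A PoF Bounds with Non-negativity

The ordering (2) also holds in this setting, so the three lemmas below prove Theorem 3.5.

### A.1 Lower Bounds

**Lemma A.1.** $\mathrm{PoWEF}^+=\Omega(\lambda n\sqrt m)$.

*Proof.* Use the instance of Section 3.1, where the refund of cost $r$ is non-negative. For a non-negative feasible WEF scheme, (3) gives $f_j(\pi^\star)\ge\epsilon/2$, and hence $\|\delta_j\|\ge\epsilon\sqrt L/2$, for every $j\ge2$. The ratio of the costs is at least $(\lambda-1)(n-1)\sqrt L/8$. □

**Lemma A.2.** $\mathrm{PoEF}^+=\Omega(\lambda^2n\sqrt m)$.

*Proof.* Keep $L$ and $\gamma$ from Section 3.1, and consider the following instance.

- There are $L$ start states, two hubs $h$ and $h'$, and a terminal state. The initial state is uniform over all non-terminal states.
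- There are two actions $a$ and $b$, and $\pi^\star$ always plays $a$. At a start state, $a$ terminates and $b$ leads to $h$. At a hub, $a$ stays and $b$ leads to the other hub.
- Action $a$ has reward $0$ and action $b$ has reward $-\epsilon$, except that $R_1(h,a)=-\epsilon$.

Refunding $\epsilon$ to agent 1 at $(h,a)$ is feasible and costs $\epsilon$.

Now take a non-negative feasible EF scheme, fix $j\ge2$, and put $x=\delta_j(h,a)$ and $y=\delta_j(h',a)$. Since $\delta_j(\cdot,b)\ge0$, the incentive constraints of agent $j$ at $h'$ and at each start state $s$ give
$$y\ge\gamma x\qquad\text{and}\qquad\delta_j(s,a)\ge(\lambda-1)x. \tag{6}$$

The discount factor is common, so $\rho_i^{\pi^\star}(\delta_j)-\rho_i^{\pi^\star}(\delta_1)$ does not depend on $i$. By EF, it is non-negative for $i=j$. Let $\pi$ play $b$ at $h$ and $a$ elsewhere. Using EF again,
$$\rho_1^{\pi^\star}(\delta_j)\ge\rho_1^{\pi^\star}(\delta_1)\ge\rho_1^{\pi}(\delta_j).$$
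The trajectories of $\pi^\star$ and $\pi$ differ only when the initial state is $h$. Hence $\lambda(x-\epsilon)\ge-\epsilon+\gamma\lambda y$, and by (6),
$$(\lambda-1)\epsilon\ \le\ \lambda(x-\gamma y)\ \le\ \lambda(1-\gamma^2)x\ \le\ 2x.$$
By (6) again, $\delta_j(s,a)\ge(\lambda-1)^2\epsilon/2$ at all $L$ start states. This holds for every $j\ge2$, so the ratio of the costs is at least $(\lambda-1)^2(n-1)\sqrt L/2$. □

### A.2 Upper Bounds

**Lemma A.3.** $\mathrm{PoWEF}^+\le2\lambda n\sqrt m$ *and* $\mathrm{PoSEF}^+\le2\lambda^2n\sqrt m$.

*Proof.* Take an instance with common discount factor $\gamma$ and a non-negative feasible scheme $(\widehat\delta_i)_i$ of cost $C$. We use a rescaled form of the bonus in [1, Theorem 4.3]. For each non-terminal state $s$, let
$$u(s,\pi^\star(s))=1-\gamma\sum_{s'\text{ non-terminal}}P(s,\pi^\star(s),s'),$$
and let $u$ be zero elsewhere. Then $0\le u\le1$, so $\|u\|\le\sqrt m$. By the Bellman equation, the value of $\pi^\star$ under the reward $u$ is $1$ at every non-terminal state. Adding $tu$ to an adjustment, with $t\ge0$, thus raises these V-values by $t$ and the Q-values of non-target actions by at most $\gamma t$. So every gap increases by at least $(1-\gamma)t\ge t/\lambda$.

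For SEF, give every agent $2\lambda^2C\,u$. This is feasible by (5) and costs at most $2\lambda^2n\sqrt m\,C$.

For WEF, we may assume that the initial state is non-terminal. Conditioning on this event rescales all payoffs equally, and WEF is vacuous if the event has probability zero. Let $q_i\in[0,\lambda C]$ be the expected discounted payment of $\widehat\delta_i$ along $\pi^\star$, and set
$$\delta_i=\widehat\delta_i+(\lambda C-q_i)\,u.$$
This scheme is non-negative, and it is feasible because no gap decreases. It is WEF because every $\delta_i$ pays exactly $\lambda C$ along $\pi^\star$. Its cost is at most $C+\lambda n\sqrt m\,C\le2\lambda n\sqrt m\,C$. □

## B PoF Bounds without Terminal States

The results above do not depend on this appendix. It shows that the convention on terminal states is inessential to the main theorem.

**Proposition B.1.** *Theorem 3.1 remains true if terminal states are forbidden.*

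*Proof.* The upper bounds are unaffected. In the instance of Section 3.1, turn the terminal state into an ordinary state $h'$ with $\pi^\star(h')=\mathsf{stop}$, keeping the same rule for rewards. Now $\mathsf{go}$ leads to $h$ and $\mathsf{stop}$ leads to $h'$ from every state. The refund of cost $r$ is still feasible, and it remains so under the further changes below.

**EF and SEF** Let $w_i=(\lambda-1)\,\delta_i(h',\mathsf{stop})$. In the proof of Lemma 3.2, each $p_i$ gains the term $w_i/2$, and the right side of the third line gains $w_k$. For $k=j$ these terms cancel in the sum. So (3) and (4) hold with $k=j$, and the lower bound follows as before.

**WEF** Make three further changes. Start the process at $h$. Let $\mathsf{go}$ at $h$ lead to $h'$ with probability $\eta>0$ and to $h$ otherwise. Give agents $2,\dots,n$ a discount factor $\gamma_2<\gamma_1=\gamma$.

Under $\pi^\star$, the expected discounted time that agent $i$ spends at $h$ is $\beta_i=1/(1-\gamma_i+\eta\gamma_i)$. Choose $\eta$ small and $\gamma_2$ close to $\gamma$, so that $\gamma_i\beta_i\ge(\lambda-1)/2$ for $i=1,2$. Put $\alpha_i=(1-\gamma_i)\beta_i$, and note that $\alpha_1<\alpha_2$.

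Take a feasible WEF scheme and let $d_k=\delta_k(h,\mathsf{go})-\delta_k(h',\mathsf{stop})$. Along $\pi^\star$, agent $i$ values the payments of $\delta_k$ at
$$\frac{\delta_k(h',\mathsf{stop})+\alpha_id_k}{1-\gamma_i}.$$
We apply the usual monotonicity argument from mechanism design. Clearing denominators and adding the two WEF constraints between agents 1 and 2 gives $(\alpha_2-\alpha_1)(d_2-d_1)\ge0$. So $d_2\ge d_1$, and one of $r-d_1$ and $d_2$ is at least $r/2$.

The difference $V_i(h\mid\delta_i)-V_i(h'\mid\delta_i)$ equals $\beta_1(d_1-r)$ for $i=1$ and $\beta_2d_2$ for $i=2$. Feasibility at the start states therefore requires
$$
\begin{aligned}
\delta_1(s,\mathsf{go})-\delta_1(s,\mathsf{stop})&\ge\gamma_1\beta_1(r-d_1)&&\text{if }\pi^\star(s)=\mathsf{go},\\
\delta_2(s,\mathsf{stop})-\delta_2(s,\mathsf{go})&\ge\gamma_2\beta_2\,d_2&&\text{if }\pi^\star(s)=\mathsf{stop}.
\end{aligned}
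$$
One of the right sides is at least $(\lambda-1)r/4=\epsilon$. Hence $\delta_1$ or $\delta_2$ has $L/2$ disjoint pairs of entries that differ by at least $\epsilon$, and its norm is at least $\epsilon\sqrt L/2$. Dividing by $r$ gives $\mathrm{PoWEF}\ge(\lambda-1)\sqrt L/8$. □
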